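\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Cardinality Bounds for Secure Source Coding with Side-information and Shared Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the alphabets of the auxiliary variables $U\to V\to X$ in the rate-distortion-equivocation region of Ghourchian, Stavrou, Oechtering and Skoglund. All results concern the worst case over sources with $q$ letters, side-information, and distortion measures with finite reconstruction alphabets. For every $q\ge2$, the optimal bounds are exactly $|\cU|\le q+3$ and $|\cV|\le q(q+3)$. Thus the quadratic growth caused by applying the support lemma twice is necessary. We also find the cost of imposing $|\cV|\le N$. If only the key rate may change, the cost is $\log(q^2/N)$ bits per symbol, within $3$ bits, for $q<N\le q^2$. If rate, key rate and equivocation may all change, it is $\log\bigl(\log q/\log(N/q)\bigr)$, within $9$ bits, for $q>16$ and $q\log q\le N\le q^2$. In the latter sense, any $N=o(q^2)$ costs at least $1-o(1)$ bits.

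\medskip\noindent
\textbf{Keywords---} Secure source coding, shared key, cardinality bounds, support lemma, functional representation.
\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper, we ask how large the auxiliary random variables (RVs) of a secure source coding problem must be. A sender describes a source $X^n$ over a public link. The receiver has side-information (SI) $Y^n$ and shares a secret key with the sender, while an eavesdropper has SI $Z^n$. Ghourchian et al.\ \cite{GSOS} found the trade-off among rate, key rate, distortion and equivocation. Their formula is a union over two nested auxiliary RVs, a coarse description $U$ and a refinement $V$ that the key protects.

Since the region is exact, what can be improved is the size of the optimization that describes it. For a source with $q$ letters, \cite{GSOS} gives $|\cU|\le q+4$ and $|\cV|\le(q+3)(q+4)$. Without secrecy, $q+1$ letters suffice for $V$, however large the reconstruction alphabet is \cite{WZ}. One may therefore hope for a linear bound here too. We show that there is none, and we determine what is lost by using one anyway.

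\subsection{Literature Review}
Cardinality bounds usually come from Carath\'eodory's theorem through the support lemma \cite[Appendix C]{EK}. Witsenhausen and Wyner \cite{WW} used the representation of an auxiliary RV as a mixture of posteriors, which we also adopt. Jana \cite{Jana} obtained sharper bounds by restricting attention to extreme points.

For nested auxiliaries, the support lemma is applied to $U$ and then to $V$ for each value of $U$, which gives a product. Villard and Piantanida \cite{VP} solved the present problem without a key, with $|\cU|\le q+2$ and $|\cV|\le(q+1)(q+2)$. G\"unl\"u et al.\ \cite{GSBP} considered a key and a remote source, and also state a quadratic bound. Product bounds occur without secrecy as well; see, for instance, \cite{Watanabe}.

Lower bounds are less common. The closest work that we know is by Benger, Asoodeh and Chen \cite{BAC}. They showed that the single auxiliary RV of the information bottleneck can need $q+1$ letters when $q\ge3$. Tang and Chen \cite{TC} studied binary sources, and Hirche and Winter \cite{HW} studied approximation of the bottleneck function with a bounded alphabet. We know of no earlier example showing that a product bound for nested auxiliaries has the right order.

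One of our upper bounds builds on the strong functional representation lemma of Li and El Gamal \cite{LE}. It writes a channel as a mixture of deterministic maps, with an excess information that is logarithmic in the mutual information. Braverman and Garg \cite{BG} showed that such a term is necessary, and Li \cite{Li26} recently found the optimal constant.

\subsection{Contribution}
Our main result is that the optimal bounds are $q+3$ and $q(q+3)$, and that they become $q+2$ and $q(q+2)$ without a key. The upper bounds follow from counting constraints. The matching examples are the substantial part.

Next, we determine the worst-case cost of a smaller alphabet, up to an additive constant, in two senses. If only the key rate may change, each halving of $|\cV|$ between $q^2$ and $q$ costs about one bit of key per symbol. This holds even when the decoder has no SI. In that case a linear alphabet suffices without a key, so the key alone causes the quadratic growth. If the rate and the equivocation may change too, a linear alphabet costs about $\log\log q$ bits. For the latter trade-off, we extend the lemma of \cite{LE} to mixtures of channels with at most $k$ outputs per input.

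Our examples use distortion measures whose reconstruction alphabets are larger than the source alphabet. The model of \cite{GSOS} allows this, whereas \cite{VP} takes the two alphabets to be equal. We claim no lower bound for a prescribed measure such as Hamming distortion.

\subsection{Organization}
Section~\ref{sec:problem} defines the quantities of interest, and Section~\ref{sec:main} states the theorems. Special cases follow in Section~\ref{sec:special} and conclusions in Section~\ref{sec:concl}. The appendices contain the proofs of the theorems.

\subsection{Notation}
\begin{itemize}
\item[-] Logarithms have base $2$. We write $[k]=\{1,\dots,k\}$, $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. A constant RV is denoted by $\emptyset$.
\item[-] $\cP$ is the simplex of probability mass functions (PMFs) on $\cX$, $\cP^\circ$ is its relative interior, and $e_x$ is the point mass at $x$.
\item[-] $H(p)$ is the entropy of $p$, $\KL$ is relative entropy, and $I(p,W)$ is the mutual information across a channel $W$ with input PMF $p$. The Euclidean norm is $\|\cdot\|$.
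\end{itemize}

\section{Problem Statement}\label{sec:problem}
An \emph{instance} consists of a PMF $p(x,y,z)$ and a distortion measure $d\colon\cX\times\hat\cX\to[0,\infty)$, with all alphabets finite. The triple $(X^n,Y^n,Z^n)$ is i.i.d. The encoder maps $X^n$ and an independent uniform key of rate $R_0\ge0$ to a message $M$ of rate $R$. The decoder sees $M$, $Y^n$ and the key. A tuple $(R,R_0,D,\Delta)$ is \emph{achievable} if some sequence of such codes has limiting expected distortion at most $D$ and limiting equivocation $H(X^n\mid M,Z^n)/n$ at least $\Delta$.

\begin{definition}[Certifying pair]
A pair $(U,V)$ of finite RVs is \emph{admissible} if $U\to V\to X\to(Y,Z)$ is a Markov chain. For such a pair, let
\[
A=H(X\mid Z,U),\quad B=H(X\mid Y,U),\quad C=H(X\mid Y,V),\quad
\delta=\min_{\hat x(\cdot,\cdot)}\E\,d\bigl(X,\hat x(Y,V)\bigr).
\]
The pair \emph{certifies} $(R,R_0,D,\Delta)$ if
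\begin{equation}\label{eq:region}
R\ge H(X\mid Y)-C,\qquad D\ge\delta,\qquad \Delta\le A,\qquad \Delta-R_0\le A-B+C.
\end{equation}
\end{definition}

Note that $B-C=I(X;V\mid Y,U)\ge0$. By \cite[Theorem 1 and Lemma 1]{GSOS}, a tuple is achievable if and only if an admissible pair certifies it. This is the only coding theorem that we use. Let $\mathcal R_N$ be the set of tuples certified by a pair with $|\cV|\le N$, with no restriction on $|\cU|$.

\begin{definition}[Cost of a small alphabet]
The \emph{key penalty} and the \emph{uniform gap} are
\begin{align*}
\kappa(q,N)&=\sup\ \inf\{g\ge0:(R,\,R_0+g,\,D,\,\Delta)\in\mathcal R_N\},\\
\gamma(q,N)&=\sup\ \inf\{g\ge0:(R+g,\,R_0+g,\,D,\,\Delta-g)\in\mathcal R_N\}.
\end{align*}
Both suprema are over all instances with $|\cX|\le q$ and all their achievable tuples $(R,R_0,D,\Delta)$.
\end{definition}

Both quantities are nonincreasing in $N$. The distortion is not relaxed because its scale is arbitrary.

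\section{Main Results}\label{sec:main}
The first theorem gives the optimal cardinality bounds.

\begin{theorem}\label{thm:exact}
Let $q\ge2$.
\begin{enumerate}
\item[(a)] In every instance with $|\cX|\le q$, every achievable tuple is certified by a pair with
\[
|\cU|\le q+3,\qquad|\cV|\le q(q+3).
\]
Some instance with $|\cX|=q$ has an achievable tuple for which every certifying pair has both $|\cU|\ge q+3$ and $|\cV|\ge q(q+3)$.
\item[(b)] For tuples with $R_0=0$, both statements hold with $q+2$ in place of $q+3$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

For a binary source, the optimal bounds are thus $5$ and $10$, compared with $6$ and $30$ in \cite{GSOS}. Theorem~\ref{thm:exact} does not say whether a smaller alphabet loses much. The next two theorems answer this.

\begin{theorem}\label{thm:key}
For $q\ge2$ and $q<N\le q^2$,
\[
\Bigl|\kappa(q,N)-\log\frac{q^2}{N}\Bigr|\le3 .
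\]
The lower bound already holds for $Y=\emptyset$, $Z$ a function of $X$, a $\{0,1\}$-valued distortion measure, $D=0$ and $\Delta=H(X\mid Z)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

\begin{theorem}\label{thm:gap}
The uniform gap satisfies the following.
\begin{enumerate}
\item[(a)] For $4q<N\le q^2$, let
\[
\lambda=\log\frac{\log q}{\log(N/q)} .
\]
Then $\gamma(q,N)\le\lambda+6$. If also $N\ge q\log q$, then $\gamma(q,N)\ge\lambda-9$.
\item[(b)] Fix an integer $k\ge1$. If $N(q)=o(q^{1+1/k})$, then
\[
\liminf_{q\to\infty}\gamma(q,N(q))\ge\log(k+1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

By part (b) with $k=1$, an alphabet of size $o(q^2)$ cannot even approximate all the regions to within $0.99$ bits per symbol.

\section{Special Cases}\label{sec:special}
The first two corollaries isolate the effect of the key.

\begin{corollary}[$Y=\emptyset$, $R_0=0$]
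If $Y=\emptyset$ and $|\cX|\le q$, every achievable tuple with $R_0=0$ lies in $\mathcal R_{q+2}$.
\end{corollary}
\begin{proof}
Since $I(X;V\mid U)\ge I(X;V\mid Z,U)$, we have $A-B+C\le H(X\mid Z,V)$. Hence we may take $U=V$. Step 1 of Appendix~\ref{app:upper} reduces $U$ to $q+2$ values and keeps $V=U$.
\end{proof}

\begin{corollary}[$Y=\emptyset$, one bit of key]
For every $q\ge6$, there are an instance with $|\cX|=q$ and $Y=\emptyset$, and a rate $R$, such that $(R,1,0,H(X\mid Z))$ is achievable, while $(R,R_0,0,H(X\mid Z))\in\mathcal R_N$ requires
\[
R_0\ge1+\Bigl(1-\frac1{\log\lfloor q/2\rfloor}\Bigr)\log\frac{\lfloor q^2/4\rfloor}{N}.
\]
\end{corollary}
\begin{proof}
Take $\alpha=1-1/\log\lfloor q/2\rfloor$ in \eqref{eq:keylower}.
\end{proof}

Here one bit of key per symbol gives the largest possible equivocation. An evaluation with $|\cV|=O(q)$ would ask for at least $\log q-O(1)$ bits.

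\begin{corollary}[Nearly linear alphabets]
If $4q<N\le q\log q$, then $\gamma(q,N)=(1+o(1))\log\log q$ as $q\to\infty$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:gap}(a) and $\gamma(q,N)\ge\gamma(q,\lceil q\log q\rceil)$.
\end{proof}

The upper bound in Theorem~\ref{thm:gap} rests on the next lemma. Its special case $k=1$ is, up to constants, the strong functional representation lemma \cite{LE} for finite alphabets.

\begin{lemma}\label{lem:sparse}
Let $(X,U)$ be finite RVs and let $k\ge1$ be an integer. There is a finite RV $Q$, independent of $X$, such that $U$ takes at most $k$ values given any value of $(X,Q)$, and
\[
I(X;Q\mid U)\le3+\log\frac{I(X;U)+\log(4k)}{\log(2k)} .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:sparse}.\end{proof}

\section{Conclusions}\label{sec:concl}
The bound $(q+3)(q+4)$ of \cite{GSOS} can be lowered to $q(q+3)$ and no further. We also found the worst-case cost of a smaller alphabet up to an additive constant, in the ranges of Theorems~\ref{thm:key} and~\ref{thm:gap}. It remains open whether a quadratic alphabet is needed when $|\hat\cX|\le q$. For $4q<N<q\log q$, our bounds on $\gamma(q,N)$ differ by $O(\log\log\log q)$.

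\begin{thebibliography}{99}
\bibitem{GSOS} H. Ghourchian, P. A. Stavrou, T. J. Oechtering, and M. Skoglund, ``Secure source coding with side-information at decoder and shared key at encoder and decoder,'' \emph{Proc. IEEE ITW}, 2021; arXiv:2109.01613.
\bibitem{WZ} A. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{WW} H. S. Witsenhausen and A. D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{Jana} S. Jana, ``Alphabet sizes of auxiliary variables in canonical inner bounds,'' arXiv:0810.1973.
\bibitem{VP} J. Villard and P. Piantanida, ``Secure lossy source coding with side information at the decoders,'' arXiv:1009.3891.
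\bibitem{GSBP} O. G\"unl\"u, R. F. Schaefer, H. Boche, and H. V. Poor, ``Secure and private source coding with private key and decoder side information,'' arXiv:2205.05068.
\bibitem{Watanabe} S. Watanabe, ``The rate-distortion function for product of two sources with side-information at decoders,'' arXiv:1105.2864.
\bibitem{BAC} E. Benger, S. Asoodeh, and J. Chen, ``The cardinality bound on the information bottleneck representations is tight,'' arXiv:2305.07000.
\bibitem{TC} D. Tang and J. Chen, ``On the cardinality of optimal representations in the binary-source information bottleneck,'' arXiv:2610.06627.
\bibitem{HW} C. Hirche and A. Winter, ``An alphabet-size bound for the information bottleneck function,'' \emph{Proc. IEEE ISIT}, 2020.
\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
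\bibitem{BG} M. Braverman and A. Garg, ``Public vs private coin in bounded-round information,'' \emph{Proc. ICALP}, 2014.
\bibitem{Li26} C. T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397.
\bibitem{CW} T. Courtade and T. Weissman, ``Multiterminal source coding under logarithmic loss,'' arXiv:1110.3069.
\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{Li24} C. T. Li, ``Pointwise redundancy in one-shot lossy compression via Poisson functional representation,'' arXiv:2401.14805.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We prove sufficiency and then necessity. Both parts use posteriors. For $r\in\cP$, let $h_Y(r)$ and $h_Z(r)$ be the values of $H(X\mid Y)$ and $H(X\mid Z)$ when $X\sim r$ and the channel $p(y,z|x)$ is kept fixed. Let
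\[
\bar d(r)=\sum_y\min_{\hat x}\sum_x r(x)p(y|x)d(x,\hat x).
\]
For an admissible pair, write $\mu_u=p_{X|U=u}$ and $\nu_v=p_{X|V=v}$. Then $\E[\nu_V\mid U]=\mu_U$, and
\begin{equation}\label{eq:post}
A=\E h_Z(\mu_U),\quad B=\E h_Y(\mu_U),\quad C=\E h_Y(\nu_V),\quad \delta=\E\bar d(\nu_V).
\end{equation}

\subsection{Sufficiency}\label{app:upper}
We use the following fact from linear programming, here and in the later appendices. A linear function on a nonempty bounded set $\{w\ge0:Gw=b\}$ has a minimizer with at most $\operatorname{rank}G$ nonzero entries. Start with any certifying pair.

\medskip\noindent\textbf{Step 1}: Reducing $U$.

Keep $p(v,x|u)$ fixed and vary the weights $p(u)\ge0$. Impose $q$ linear equations that preserve $p_X$, and hence the total mass. Impose three more that preserve $A$, $B$ and $C$. Minimizing $\delta$ gives a certifying pair in which $U$ has $m\le q+3$ values.

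If $R_0=0$, the third inequality in \eqref{eq:region} follows from the fourth. It is then enough to preserve $A-B$ and $C$, so $m\le q+2$.

\medskip\noindent\textbf{Step 2}: Reducing $V$.

Keep the posteriors fixed, and consider weights $w(u,v)\ge0$ such that
\[
\sum_v w(u,v)(\nu_v-\mu_u)=0\quad\text{for each }u,\qquad\sum_{u,v}w(u,v)\nu_v=p_X .
\]
Each solution defines an admissible pair, with joint PMF $w(u,v)\nu_v(x)$ and the same posteriors. The quantities \eqref{eq:post} are linear in $w$. For each $u$, the first system has rank at most $q-1$, because its coordinates sum to zero. Preserve $A$, $B$ and $C$, and minimize $\delta$. Some minimizer has at most
\[
(q+3)(q-1)+q+3=q(q+3)
\]
nonzero weights, which bounds $|\cV|$. If $R_0=0$, the count is $(q+2)(q-1)+q+2=q(q+2)$.

\subsection{Necessity}
Let $\cX=[q]$ and $m=q+3$. We prescribe $m$ posteriors for $U$ and, around each, $q$ posteriors for $V$. The SI will force the former and the distortion measure will force the latter.

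\medskip\noindent\textbf{Step 1}: Choosing the posteriors.

The $q+2$ functions $p(1),\dots,p(q),H(p),\|p\|^2$ are linearly independent on $\cP^\circ$. Indeed, only $H$ has unbounded second derivatives, and $\|p\|^2$ is not affine. Hence there are distinct $p_1,\dots,p_m\in\cP^\circ$ such that the vectors $(p_k,H(p_k),\|p_k\|^2)$ span $\mathbb R^{q+2}$. Up to scale, these $m$ vectors satisfy exactly one nontrivial linear relation. Call its coefficients $c_1,\dots,c_m$.

Define the affine functions and the disjoint open cells
\[
\ell_k(p)=\|p-p_k\|^2-\|p\|^2,\qquad
\mathcal O_k=\{p\in\cP^\circ:\ell_k(p)<\ell_{k'}(p)\text{ for all }k'\ne k\}.
\]
Then $p_k\in\mathcal O_k$ and $\ell_k(p_k)=-\|p_k\|^2$. Choose $t_k>0$ so small that
\[
r_{kj}=(1-t_k)p_k+t_ke_j\in\mathcal O_k\qquad\text{for all }j\in[q].
\]
These $mq$ points are distinct. The only way to write $p_k$ as a convex combination of $r_{k1},\dots,r_{kq}$ is
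\begin{equation}\label{eq:unique}
p_k=\sum_jp_k(j)\,r_{kj},
\end{equation}
and all its weights are positive.

Let $\bar H_k=\sum_jp_k(j)H(r_{kj})$. It is strictly less than $H(p_k)$ and tends to $H(p_k)$ as $t_k\to0$. By decreasing one $t_k$ with $c_k\ne0$ if necessary, we can ensure that $\sum_kc_k\bar H_k\ne0$. Then
\begin{equation}\label{eq:basis}
\bigl(p_k,\ H(p_k),\ \bar H_k,\ \ell_k(p_k)\bigr),\quad k\in[m],\quad\text{is a basis of }\mathbb R^{q+3}.
\end{equation}

\medskip\noindent\textbf{Step 2}: Choosing the SI.

For $0<\eta<1/3$ and $b\in[-\eta,\eta]^q$, let $W_b$ be the binary-output channel with $W_b(1|x)=\frac13+b(x)$. Let $\cF_\eta$ be the linear span of the affine functions on $\cP$ and the functions $I(\cdot,W_b)$.

\begin{lemma}\label{lem:design}
For every $\eta\in(0,1/3)$, there is $f\in\cF_\eta$ such that $f+\min_k\ell_k\le0$ on $\cP$, with equality exactly at $p_1,\dots,p_m$.
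\end{lemma}
\begin{proof}
We first show that the closure of $\cF_\eta$ in $C^2(\cP)$ contains all polynomials. Let $h$ be the binary entropy function in nats. The function $h(\frac13+\langle b,p\rangle)$ belongs to $\cF_\eta$, since it differs from $(\ln2)I(p,W_b)$ by an affine function. For $a\in\mathbb R^q$, $n\ge2$ and small $\tau>0$, the finite difference
\[
\tau^{-n}\sum_{i=0}^n(-1)^{n-i}\binom ni h\bigl(\tfrac13+i\tau\langle a,p\rangle\bigr)
=\langle a,p\rangle^n\int_{[0,1]^n}h^{(n)}\Bigl(\tfrac13+\tau\langle a,p\rangle\sum_is_i\Bigr)ds
\]
therefore belongs to $\cF_\eta$. As $\tau\to0$, it converges in $C^2(\cP)$ to $h^{(n)}(\frac13)\langle a,p\rangle^n$. The derivative
\[
h^{(n)}(t)=-(n-2)!\,\bigl[(1-t)^{1-n}+(-1)^nt^{1-n}\bigr]
\]
is nonzero at $t=1/3$. Powers of linear forms span the polynomials, which proves the claim.

Let $\rho(p)=\min_k\|p-p_k\|$, so that $\min_k\ell_k(p)=\rho(p)^2-\|p\|^2$. Put
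\[
f_0(p)=\|p\|^2-M\prod_k\|p-p_k\|^2 .
\]
All but the smallest of the distances $\|p-p_k\|$ are at least half the minimum separation of the points $p_k$. Hence, for large $M$, we have $f_0+\min_k\ell_k\le-2\rho^2$, and the left side vanishes at each $p_k$.

We now use the standard device for approximating and interpolating at once. Let $\mathcal J$ be the continuous linear map that lists the values and gradients, within $\cP$, of a function at $p_1,\dots,p_m$. The subspace $\mathcal J(\cF_\eta)$ has finite dimension. It is therefore closed and contains $\mathcal Jf_0$. Let $\mathcal J^\dagger\colon\mathcal J(\cF_\eta)\to\cF_\eta$ be a linear right inverse of $\mathcal J$. If $f_n\in\cF_\eta$ converge to $f_0$, then so do $f_n+\mathcal J^\dagger(\mathcal Jf_0-\mathcal Jf_n)$.

Thus some $f\in\cF_\eta$ satisfies $\mathcal Jf=\mathcal Jf_0$, with the Hessian of $f-f_0$ of operator norm at most $2$ everywhere. Taylor's theorem at the nearest $p_k$ gives $|f-f_0|\le\rho^2$. So $f+\min_k\ell_k\le-\rho^2$, with value zero at each $p_k$.
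\end{proof}

The map $\Lambda(p)=\bigl(\log(p(x)/p(q))\bigr)_{x<q}$ is a homeomorphism from $\cP^\circ$ onto $\mathbb R^{q-1}$. Choose $\zeta>0$ such that the points $\Lambda(r_{kj})$ are more than $4\zeta$ apart, and the closed ball of radius $\zeta$ about $\Lambda(r_{kj})$ lies in $\Lambda(\mathcal O_k)$. By Bayes' rule, observing an output of $W_b$ translates $\Lambda$ by a vector that does not depend on the prior. Fix $\eta$ so small that all these vectors have norm at most $\zeta$.

Write the function from Lemma~\ref{lem:design} as a finite sum
\[
f=f_{\rm aff}+\sum_i\alpha_iI(\cdot,W_{b_i})-\sum_i\alpha_i'I(\cdot,W_{b_i'}),
\]
with $f_{\rm aff}$ affine and $\alpha_i,\alpha_i'>0$. Let $\theta>0$ be small. With probability $2\theta\alpha_i$, independently of $X$, let $Y$ consist of $i$ and the output of $W_{b_i}$. With the remaining positive probability, let $Y$ be an erasure. Define $Z'$ in the same way from $\alpha_i'$ and $b_i'$, independently of $Y$ given $X$. Then
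\begin{equation}\label{eq:diff}
h_{Z'}-h_Y=2\theta(f-f_{\rm aff}),
\end{equation}
and both $h_Y$ and $h_{Z'}$ tend uniformly to $H$ as $\theta\to0$.

Every output $y$ has positive probability under every prior $r$. The posterior $r^y$ does not depend on $\theta$. For $r\in\cP^\circ$, we have
\[
\{\Lambda(r^y):y\in\mathcal Y\}=\Lambda(r)+\cL,
\]
where $\cL$ is a fixed finite set of vectors of norm at most $\zeta$.

\medskip\noindent\textbf{Step 3}: Choosing the distortion measure.

Let $\cS_k=\{r_{kj}^y:j\in[q],\,y\in\mathcal Y\}$, which is a subset of $\mathcal O_k$. Take $\hat\cX=\bigcup_k\cS_k$ and the following perturbation of logarithmic loss \cite{CW}:
\[
d(x,\sigma)=-\log\sigma(x)-\theta\,\ell_k(e_x),\qquad\sigma\in\cS_k .
\]
It is finite, and it is nonnegative for small $\theta$. We claim that, for small $\theta$, every $k$ and every $r\in\cP$,
\begin{equation}\label{eq:fine}
h_Y(r)-\bar d(r)\le\theta\ell_k(r),\quad\text{with equality if and only if }r\in\{r_{k1},\dots,r_{kq}\}.
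\end{equation}

For $s\in\cP$, define
\[
\phi(s)=H(s)-\min_\sigma\sum_xs(x)d(x,\sigma)
=\max_{k'}\max_{\sigma\in\cS_{k'}}\bigl[\theta\ell_{k'}(s)-\KL(s\|\sigma)\bigr].
\]
If $k'\ne k$ and $\sigma\in\cS_{k'}$, Jensen's inequality gives
\[
\theta(\ell_{k'}-\ell_k)(s)-\KL(s\|\sigma)\le\log\sum_x\sigma(x)2^{\theta(\ell_{k'}-\ell_k)(e_x)} .
\]
The right side does not depend on $s$. At $\theta=0$, it vanishes and has derivative $(\ell_{k'}-\ell_k)(\sigma)<0$. For small $\theta$, it is therefore negative for all the finitely many choices of $k,k',\sigma$. Hence $\phi(s)\le\theta\ell_k(s)$, with equality if and only if $s\in\cS_k$.

Now $h_Y(r)-\bar d(r)=\E\phi(r^Y)$ and $\E r^Y=r$, where $X\sim r$. This gives the inequality in \eqref{eq:fine}, with equality if and only if $r^y\in\cS_k$ for every $y$. Each $r_{kj}$ satisfies this condition.

Conversely, suppose that $r$ satisfies it. The erasure output gives $r\in\cS_k\subset\cP^\circ$, and therefore
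\[
\Lambda(r)+\cL\subseteq\bigcup_j\bigl(\Lambda(r_{kj})+\cL\bigr).
\]
If the left side meets the $j$th set, then $\|\Lambda(r)-\Lambda(r_{kj})\|\le2\zeta$. This can hold for only one $j$. So $\Lambda(r)+\cL\subseteq\Lambda(r_{kj})+\cL$ for that $j$. The two sets have the same finite size, so they are equal. Summing their elements gives $r=r_{kj}$, which proves \eqref{eq:fine}.

\medskip\noindent\textbf{Step 4}: Identifying the maximizers of a weighted sum.

For any source PMF and any admissible pair, let
\[
\Phi=H(X\mid Z',U)-B+2(C-\delta).
\]
Let $k(u)$ minimize $\ell_k(\mu_u)$. Then
\begin{align}
\Phi&\overset{(a)}{\le}2\theta\,\E\bigl[f(\mu_U)-f_{\rm aff}(\mu_U)+\ell_{k(U)}(\nu_V)\bigr]\notag\\
&\overset{(b)}{=}2\theta\,\E\bigl[f(\mu_U)+\min_k\ell_k(\mu_U)\bigr]-2\theta f_{\rm aff}(p_X)
\overset{(c)}{\le}-2\theta f_{\rm aff}(p_X),\label{eq:Phi}
\end{align}
where $(a)$ uses \eqref{eq:diff} and \eqref{eq:fine}, $(b)$ uses $\E[\nu_V\mid U]=\mu_U$, and $(c)$ is Lemma~\ref{lem:design}. Call the pair \emph{tight} if equality holds throughout. This happens exactly when, almost surely, $(\mu_U,\nu_V)=(p_k,r_{kj})$ for some $k$ and $j$.

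For a tight pair, put $\pi_k=\Pr\{\mu_U=p_k\}$. By \eqref{eq:unique}, $\Pr\{\nu_V=r_{kj}\}=\pi_kp_k(j)$. Distinct posteriors require distinct letters, so
\begin{equation}\label{eq:count}
|\cU|\ge|\operatorname{supp}\pi|,\qquad|\cV|\ge q\,|\operatorname{supp}\pi| .
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\Bigl(p_X,\,B,\,C,\,\frac{C-\delta}\theta\Bigr)=\sum_k\pi_k\xi_k,\qquad
\xi_k=\Bigl(p_k,\ h_Y(p_k),\ \sum_jp_k(j)h_Y(r_{kj}),\ \ell_k(p_k)\Bigr).
\end{equation}
By \eqref{eq:basis} and continuity, the vectors $\xi_k$ form a basis for small $\theta$. Fix a $\theta$ that meets all the requirements so far.

Every PMF $\pi^*$ on $[m]$ arises from a tight pair for the source $p_X=\sum_k\pi_k^*p_k$. To see this, let $(U,V)=(k,(k,j))$ with probability $\pi_k^*p_k(j)$, and draw $X$ from $r_{kj}$. Denote the quantities of this pair by $A^*,B^*,C^*,\delta^*$.

\medskip\noindent\textbf{Step 5}: Choosing the tuple.

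\emph{Proof of (a)}: Let $Z$ equal $X$ or $Z'$ according to an independent fair coin, which $Z$ also reveals. Then $H(X\mid Z',U)=2A$. Take $\pi^*$ uniform, and consider the achievable tuple
\[
(R,R_0,D,\Delta)=\bigl(H(X\mid Y)-C^*,\ B^*-C^*,\ \delta^*,\ A^*\bigr).
\]
For any certifying pair, \eqref{eq:region} says that each of the four terms in
\[
\Phi=A+(A-B+C)+C+(-2\delta)
\]
is at least its starred value. By \eqref{eq:Phi}, the pair is tight and all four terms equal their starred values. Thus $(B,C,\delta)=(B^*,C^*,\delta^*)$, and \eqref{eq:moments} gives $\pi=\pi^*$. The result follows from \eqref{eq:count}.

\emph{Proof of (b)}: Let $Z=Z'$. Delete the entry $h_Y(p_k)$ from $\xi_k$ to obtain vectors $\xi_k'$ that span $\mathbb R^{q+2}$. The cone that they generate has nonempty interior, so finitely many proper subspaces cannot cover it. We can therefore choose $\pi^*$ such that $\sum_k\pi_k^*\xi_k'$ is not in the span of any $q+1$ of these vectors. Consider the achievable tuple
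\[
\bigl(H(X\mid Y)-C^*,\ 0,\ \delta^*,\ A^*-B^*+C^*\bigr).
\]
Now $\Phi=(A-B+C)+C-2\delta$. As before, every certifying pair is tight and has $(C,\delta)=(C^*,\delta^*)$. So $\sum_k\pi_k\xi_k'=\sum_k\pi_k^*\xi_k'$, which forces $|\operatorname{supp}\pi|\ge q+2$. Again \eqref{eq:count} gives the result.\qed

\section{Proof of Theorem~\ref{thm:key}}\label{app:key}

\subsection{Upper bound}
\begin{lemma}\label{lem:support}
Every tuple certified by $(U,V)$ lies in $\mathcal R_N$ for $N=|\operatorname{supp}p_{UX}|+1$.
\end{lemma}
\begin{proof}
Vary weights $w(u,v)\ge0$ on the support of $p_{UV}$, subject to $\sum_vw(u,v)\nu_v(x)=p(u,x)$. These equations preserve $A$ and $B$. They hold automatically when $p(u,x)=0$, since then $\nu_v(x)=0$ whenever $p(u,v)>0$. Add one equation that preserves $C$, and minimize $\delta$. Some minimizer has at most $N$ nonzero weights.
\end{proof}

Take a certifying pair with $|\cU|\le q+3$. Let $s=\lfloor(N-1)/q\rfloor\ge1$, so that $N\le(s+1)q\le2sq$. Partition $\cU$ into at most $s$ classes, each of size at most
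\[
\Bigl\lceil\frac{q+3}s\Bigr\rceil\le\frac{2q(q+3)+q^2}{N}\le\frac{6q^2}N .
\]
Replace $U$ by its class $U'$. This leaves $C$ and $\delta$ unchanged and does not decrease $A$. It increases $B$ by $I(X;U\mid Y,U')\le\log(6q^2/N)$, which we add to the key rate. Since $|\operatorname{supp}p_{U'X}|+1\le sq+1\le N$, Lemma~\ref{lem:support} gives $\kappa(q,N)\le\log(6q^2/N)$.

\subsection{Lower bound}
Split $\cX$ into sets $\cX_0$ and $\cX_1$ of sizes $m_0=\lceil q/2\rceil$ and $m_1=\lfloor q/2\rfloor$. Let $T\in\{0,1\}$ satisfy $\Pr\{T=0\}=\alpha\in(0,1)$, and let $X$ be uniform on $\cX_T$. Take $Y=\emptyset$. Let $Z=X$ if $T=0$, and let $Z$ be an erasure otherwise. A reconstruction is a pair in $\cX_0\times\cX_1$. The distortion is $0$ if the pair contains $X$ and $1$ otherwise. Fix
\[
R=H(X)-H(T),\qquad D=0,\qquad\Delta=H(X\mid Z)=(1-\alpha)\log m_1 .
\]

The key rate $R_0=\Delta$ is achievable. Indeed, take $V=(S_0,S_1)$ uniform on $\cX_0\times\cX_1$ and independent of $T$, with $X=S_T$ and $U=S_0$. Then $C=H(T)$, $\delta=0$ and $A=B-C=\Delta$.

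Now suppose that a pair with $|\cV|\le N$ certifies $(R,R_0,0,\Delta)$ for some $R_0$. Let $(S_0,S_1)$ be its reconstruction, which is a function of $V$. Zero distortion gives $X=S_T$. The rate constraint gives
\[
H(T)\le H(X\mid V)=H(T\mid V).
\]
So $T$ is independent of $V$ and, by the Markov chain, of $(U,V)$. In particular, $S_0$ is uniform.

Next, $A=(1-\alpha)H(S_1\mid U)\ge\Delta$ forces $H(S_1\mid U)=\log m_1$ and $A=\Delta$. The last constraint in \eqref{eq:region} becomes
\[
R_0\ge B-C=(1-\alpha)\log m_1+\alpha H(S_0\mid U).
\]
Since $H(S_0,S_1)\le\log N$, we also have
\[
H(S_0\mid U)\ge I(S_0;S_1\mid U)\ge\log m_1-H(S_1\mid S_0)\ge\log\frac{m_0m_1}N .
\]
Therefore
\begin{equation}\label{eq:keylower}
R_0\ge(1-\alpha)\log m_1+\alpha\log\frac{\lfloor q^2/4\rfloor}N .
\end{equation}
The first term is the achievable key rate. Letting $\alpha\to1$ and using $\lfloor q^2/4\rfloor\ge q^2/8$ gives $\kappa(q,N)\ge\log(q^2/N)-3$.\qed

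\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\subsection{Upper bound}
Let $(U,V)$ certify $(R,R_0,D,\Delta)$, and put $k=\lfloor(N-1)/(4q)\rfloor\ge1$. Generate the RV $Q$ of Lemma~\ref{lem:sparse} from $(X,U)$, conditionally independently of $(V,Y,Z)$. Write $\epsilon=I(X;Q\mid U)$. The pair $U'=(U,Q)$, $V'=(U,V,Q)$ is admissible. Its quantities satisfy $\delta'\le\delta$ and
\begin{align*}
A-A'&=I(X;Q\mid Z,U)\le I(X,Z;Q\mid U)=\epsilon,\\
C-C'&=I(X;Q\mid Y,U,V)\le I(X,Y,V;Q\mid U)=\epsilon,\\
B'-C'&=I(X;V\mid Y,U,Q)\le I(X,Q;V\mid Y,U)=B-C .
\end{align*}
So it certifies $(R+\epsilon,R_0,D,\Delta-\epsilon)$.

Now vary the PMF of $Q$, keeping the conditional law given $Q$ fixed. The source PMF does not change, because $Q$ is independent of $X$. The four quantities are linear in the PMF of $Q$. Preserve the total mass and $A',B',C'$, and minimize $\delta'$. This leaves at most four values of $Q$. Then $|\operatorname{supp}p_{U'X}|\le4kq\le N-1$, and Lemma~\ref{lem:support} puts the tuple in $\mathcal R_N$.

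Finally, $I(X;U)\le\log q$, $4k\le N/q\le q$ and $N/q\le4(k+1)\le(2k)^3$. Hence
\[
\epsilon\le3+\log\frac{6\log q}{\log(N/q)}\le\lambda+6 .
\]

\subsection{Lower bound}
Both lower bounds follow from one estimate.

\begin{lemma}\label{lem:levels}
Let $k\ge1$ and $N\ge q$ be integers. Put $c=\log(k+1)$ and $\beta=\log(q^{1+1/k}/N)-5c$. If $\beta>0$, then $\gamma(q,N)\ge c-16\sqrt{c/\beta}$.
\end{lemma}

For part (b), replace $N$ by $\max\{N,q\}$ and note that $\beta\to\infty$.

For part (a), let $s=\log(N/q)$ and $k=\lfloor\log q/(128s)\rfloor$. If $k=0$, then $\lambda<7$ and there is nothing to prove. Otherwise $k+1\le2k\le\log q$, so $c\le\log\log q\le s$. It follows that $\beta\ge128s-s-5s\ge122c$. Also $c\ge\lambda-7$. The lemma gives $\gamma(q,N)\ge\lambda-7-16/\sqrt{122}\ge\lambda-9$.

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
The source will have $k+1$ modes, in which the eavesdropper misses different numbers of bits. An optimal $V$ does not reveal the mode. We show that a nearly optimal $V$ with a small alphabet must reveal it, which costs about $c$ bits of rate.

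\medskip\noindent\textbf{Step 1}: The instance.

Let $n=\lfloor\log q-c\rfloor$, $w=\lfloor n/k\rfloor$ and $a=\log N-n\ge0$. Since $c\ge1$,
\begin{equation}\label{eq:spacing}
w-a\ge(1+1/k)\log q-2(c+1)-1-\log N\ge\beta>0 .
\end{equation}
In particular, $w\ge1$. Let $X=(T,S)$ be uniform on $\{0,\dots,k\}\times\{0,1\}^n$, a set of at most $q$ elements. Take $Y=\emptyset$. Let $Z$ consist of $T$ and the first $n-Tw$ bits of $S$. A reconstruction is a list $(s_0,\dots,s_k)$ of $n$-bit strings. The distortion is $0$ if $s_T=S$ and $1$ otherwise.

Put $\Delta=H(X\mid Z)=w\E T$. The tuple $(n,\Delta,0,\Delta)$ is achievable. To see this, take $V=(S_0,\dots,S_k)$ uniform and independent of $T$, with $S=S_T$. Let $U$ list the first $n-tw$ bits of each $S_t$. Then $C=c$, $\delta=0$ and $A=B-C=\Delta$.

Suppose that a pair with $|\cV|\le N$ certifies $(n+g,\Delta+g,0,\Delta-g)$. We may assume $g\le c$. Zero distortion makes $S$ a function of $(T,V)$, so $H(X\mid V)=H(T\mid V)\le c$. Since $Z$ is a function of $X$, we have $B-A=H(Z\mid U)$. The constraints \eqref{eq:region} now give
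\begin{equation}\label{eq:three}
g\ge c-H(T\mid V),\qquad A\ge\Delta-c,\qquad H(Z\mid U)\le H(X\mid V)+2g\le3c .
\end{equation}

\medskip\noindent\textbf{Step 2}: Locating $F=-\log p(V|U)$.

We show that $F$ is close to the interval $[Tw,Tw+a]$. We use twice that $\E2^\Gamma\le1$ implies $\E\Gamma^+\le\E\log(1+2^\Gamma)\le1$.

Let $\Gamma_1=\log\bigl[p(U|Z)/(Np(U,V))\bigr]$. The chain $U\to V\to Z$ gives
\[
\E2^{\Gamma_1}\le\frac1N\sum_{v,z,u}p(z|v)p(u|z)\le1 .
\]
By Bayes' rule and $\log p(Z)\le Tw-n$,
\[
F=\Gamma_1+\log N+\log p(Z)-\log p(Z|U)\le Tw+a+\Gamma_1^+-\log p(Z|U).
\]
Together with \eqref{eq:three}, this yields $\E(F-Tw-a)^+\le1+3c$.

Let $\Gamma_2=-\log p(X|Z,U)-Tw$. Given $Z$, there are $2^{Tw}$ possible values of $X$, so $\E2^{\Gamma_2}\le1$. Also $\E\Gamma_2=A-\Delta\ge-c$. Hence $\E\Gamma_2^-\le1+c$. Since $Z$ is a function of $X$,
\[
p(X|Z,U)\ge p(X|U)\ge p(V|U)\,p(X|V).
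\]
Thus $F\ge Tw-\Gamma_2^-+\log p(X|V)$, and $\E(Tw-F)^+\le1+2c$.

The distance $L$ from $F$ to $[Tw,Tw+a]$ therefore satisfies $\E L\le2+5c\le7c$.

\medskip\noindent\textbf{Step 3}: Estimating the mode.

Let $\hat T$ be an index $t$ whose interval $[tw,tw+a]$ is nearest to $F$. It is a function of $(U,V)$. By \eqref{eq:spacing}, the intervals with indices $t$ and $t'$ are at distance at least $|t-t'|\beta$. So $|T-\hat T|\beta\le2L$, and $\E|T-\hat T|\le14c/\beta$.

For $\tau>0$, compare the law of $T-\hat T$ with the PMF on the integers proportional to $e^{-\tau|i|}$. Its normalizing sum is $1+2/(e^\tau-1)\le e^{2/\tau}$. Hence
\[
H(T\mid V)=H(T\mid U,V)\le H(T-\hat T)
\le\frac1{\ln2}\min_{\tau>0}\Bigl(\frac{14c\,\tau}\beta+\frac2\tau\Bigr)\le16\sqrt{c/\beta}.
\]
The first inequality in \eqref{eq:three} completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
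We use the Poisson construction and the entropy estimate of \cite{LE}. The bound on the index is of the kind proved in \cite{LA,Li24}. The additional ingredient is to select the rank of the point from the harmonic distribution on $[k]$.

Assume that $p(u)>0$ for all $u$. Put $\rho(x,u)=p(u|x)/p(u)$ and $I=I(X;U)$. Let $\Omega$ be a rate-one Poisson process $t_1<t_2<\cdots$ with i.i.d.\ marks $\tilde U_i\sim p_U$. Let $K\in[k]$ satisfy
\[
\Pr\{K=j\}=\frac1{jH_k},\qquad H_k=\sum_{j=1}^k\frac1j .
\]
Take $X$, $\Omega$ and $K$ independent.

Given $x$, assign to point $i$ the score $t_i/\rho(x,\tilde U_i)$, which may be infinite. The finite scores form a rate-one Poisson process with i.i.d.\ marks drawn from $p(\cdot|x)$. Let $J$ be the index of the point with the $K$th smallest score for $X$, and set $U=\tilde U_J$. Then $(X,U)$ has the required law.

Condition on $X=x$, $K=j$ and $U=u$. The selected score $S$ has mean $j$, and $t_J=S\rho(x,u)$. Exactly $j$ points have score at most $S$. Given these points, the others form a Poisson process whose intensity is at most the original one. The expected number of them before time $t_J$ is thus at most $t_J$. Therefore
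\[
\E[J\mid X,K,U]\le K\bigl(1+\rho(X,U)\bigr).
\]
Since $\E[1/\rho(X,U)]\le1$, Jensen's inequality gives
\[
\E\log J\le\E\log K+I+\E\log\bigl(1+1/\rho(X,U)\bigr)\le b,\qquad b:=\E\log K+I+1 .
\]
Compare the law of $J$ with the PMF proportional to $i^{-1-1/b}$, whose normalizing sum is at most $1+b$. This gives $H(J)\le b+1+\log(1+b)$.

Given $(X,\Omega)$, the RVs $J$ and $K$ determine each other. So $H(J\mid X,\Omega)=H(K)=\E\log K+\log H_k$, and
\[
I(X;U\mid\Omega)\le I(X;J\mid\Omega)\le H(J)-H(K)\le I+2+\log\frac{1+b}{H_k}.
\]
Here $1+b\le I+\log(4k)$ and $H_k\ge1+\frac12\lfloor\log k\rfloor\ge\frac12\log(2k)$.

Finally, let $Q$ list, for every $x$, the marks of the $k$ smallest scores in order. It is finite and is a function of $\Omega$, so it is independent of $X$. The RV $U$ is a function of $(X,Q,K)$. Hence $U$ takes at most $k$ values given $(X,Q)$, and $I(X;U\mid Q)=I(X;U\mid\Omega)$. The lemma follows from $I(X;Q\mid U)=I(X;U\mid Q)-I$.\qed

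\end{document}
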